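# ON THE IRREDUCIBILITY OF MAXIMUM-ENTROPY EXTENSIONS OVER PRIME HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite state spaces with at least two points each are fixed. Marginals of a positive probability measure are prescribed on a hypergraph which has at least two maximal edges and is separated by no subset of an edge. We prove that no value of the maximum-entropy extension is a rational expression in the data and in algebraic functions that each omit one maximal edge. Nor is it a product of real powers of such expressions. This determines, on every fixed table, all multiplicative identities among the fitted probabilities of hierarchical models and all linear identities among their entropies. The entropies of the prime models are even algebraically independent. In particular, the conjecture of Matúš on product formulae is true, already for binary variables.

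## 1. INTRODUCTION

Throughout the paper a finite nonempty set $N$ and finite sets $X_i$, $i\in N$, with $|X_i|\ge 2$ are *fixed*. We write $X_I$ for the product of the $X_i$ over $i\in I$. The marginal on $X_I$ of a measure $v$, possibly signed, is $v^I$. The symbol $\mathcal P$ stands for the open simplex of strictly positive probability measures on $X_N$, and open subsets of $\mathcal P$ are understood to be nonempty. The bracket $[\,\cdot\,]$ equals 1 or 0 according to whether the enclosed statement is true.

A *family* is a nonempty collection $\mathcal A$ of subsets of $N$ that is closed under taking subsets. Its maximal members are its *generators*, and their union is $V(\mathcal A)$. It is *saturated* if it has only one generator. The restriction of $\mathcal A$ to $L\subset N$ is $\mathcal A_L=\{I\in\mathcal A;\ I\subset L\}$.

For $P\in\mathcal P$ let $\pi_{\mathcal A}$ be the measure of largest Shannon entropy $h$ among the probability measures on $X_{V(\mathcal A)}$ with the marginals $P^I$, $I\in\mathcal A$. We regard it as a function of $P$. It is classical that $\pi_{\mathcal A}$ is the only measure with these marginals which is a product of positive functions of the $x_I$, $I\in\mathcal A$ (Birch (1963), Haberman (1974), Csiszár (1975)). For an empirical $P$ it is the maximum-likelihood estimate in the hierarchical model $\mathcal A$.

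We ask when $\pi_{\mathcal A}$ can be assembled from solutions of smaller problems. By an *algebraic function* we mean a real-analytic function on a connected open subset of $\mathcal P$ that is algebraic over the field $\mathbb R(P)$ of rational functions on $\mathcal P$. It *omits* a nonempty set $I$ if it depends on $P$ only through the marginals $P^{N-i}$, $i\in I$. For example, the values of $\pi_{\mathcal B}$ are algebraic functions that omit every $I\notin\mathcal B$.

**Definition 1.** *A function of $P$ is $\mathcal A$-reducible if on some open set it equals $\Phi_1^{\alpha_1}\cdots\Phi_m^{\alpha_m}$. Here the exponents are real, and the $\Phi_j$ are positive rational expressions in the probabilities $P(x)$ and in algebraic functions each of which omits some generator of $\mathcal A$.*

Different functions may omit different generators. A reducible function may therefore use the data, the extensions over all proper subsets of $V(\mathcal A)$, and the fits of all models not containing $\mathcal A$, all at once.

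The two-element members of $\mathcal A$ form a graph on $V(\mathcal A)$. Connectedness refers to this graph, and the empty set counts as connected.

**Definition 2.** *A family $\mathcal A$ is prime if $V(\mathcal A)\neq\emptyset$ and $V(\mathcal A)-K$ is connected for every $K\in\mathcal A$. A set $L\subset V(\mathcal A)$ is prime in $\mathcal A$ if $\mathcal A_L$ is prime.*

For the family of cliques of a graph, Matúš (1994) wrote $\pi_{\mathcal A}$ as a product of powers of the extensions over prime sets. His Conjecture 2 says that over a prime graph any formula

$$\pi_{\mathcal A}=\prod\nolimits_{J\subset N}\big(\pi_{\mathcal A_J}\big)^{\kappa(J)}\tag{1}$$

that is valid for all state spaces must have $\kappa(N)=1$.

Our main result, Theorem 1, implies that no value of $\pi_{\mathcal A}$ is $\mathcal A$-reducible when $\mathcal A$ is prime and not saturated. It holds for each choice of the state spaces separately, and $\mathcal A$ need not be the family of cliques of a graph. Section 2 prepares a combinatorial lemma, and Section 3 proves the theorem. In Section 4 we derive all product formulae and all linear entropy identities. Earlier work and the limits of the results are discussed in Section 5.

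## 2. COMBINATORIAL PRELIMINARIES

The statements of this section are proved in the Appendix. Here $\mathcal A$ is a family and $V=V(\mathcal A)$. The boundary $\partial T$ of $T\subset V$ consists of the vertices outside $T$ that have a neighbour in $T$.

A *decomposition* of $\mathcal A$ is a pair of proper subsets $L_1,L_2$ of $V$ such that $K=L_1\cap L_2$ belongs to $\mathcal A$ and every member of $\mathcal A$ lies in $L_1$ or in $L_2$. A family with $V\ne\emptyset$ has a decomposition exactly when it is not prime.

**Fact A.** For a decomposition, every prime set lies in $L_1$ or in $L_2$, and

$$\pi_{\mathcal A}=\pi_{\mathcal A_{L_1}}\pi_{\mathcal A_{L_2}}/\pi_{\mathcal A_K},\qquad h(\pi_{\mathcal A})=h(\pi_{\mathcal A_{L_1}})+h(\pi_{\mathcal A_{L_2}})-h(\pi_{\mathcal A_K}).$$

**Fact B.** Let $\mathcal A$ be prime, $U\subsetneq V$, and let $T$ be a component of $V-U$. Then $\partial T\notin\mathcal A$ or $\partial T=U$. In particular, if $J\neq V$ is a generator, then $V-J$ is connected and its boundary is $J$.

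A *potential* is a set function of the form $g(S)=\sum\{\theta_B;\ B\in\mathcal A_S\}$, $S\subset V$, with real coefficients $\theta_B$. A *step* is a pair $(I,S)$ with $I\in\mathcal A$ and $I\subsetneq S\subset V$.

**Fact C.** Let $T\subset V$ be nonempty and connected, with $M=\partial T\ne\emptyset$. There are a vertex $z\in T$ and a potential $e\ge0$ with the following properties.

1. The potential $e$ vanishes on $V$ and on all sets disjoint from $T$.
2. Every step with $S\cap M\subset I$ satisfies $e(S)\ge e(I)$.
3. If, in addition, $M\not\subset I$ and $z\in S-I$, then $e(S)\ge e(I)+1$.

The next lemma is the form in which primality will be used.

**Lemma 1.** *Let $\mathcal A$ be prime and not saturated, and let $J$ be a generator. There is a potential $g$ such that $g(V)=g(J)$, while $g(S)>g(I)$ for every step $(I,S)\ne(J,V)$.*

## 3. IRREDUCIBILITY OVER PRIME FAMILIES

We shall find a hypersurface of complex data along which two solutions of the likelihood equations meet. Its equation will involve every generator, so that no function omitting a generator can branch there.

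Choose a reference cell $o\in X_N$. For $s\in X_N$ put $\sigma(s)=\{i;\ s_i\ne o_i\}$, and write $b\le s$ if $b_i\in\{o_i,s_i\}$ for all $i$. Let $s|I$ be the cell equal to $s$ on $I$ and to $o$ elsewhere. The numbers

$$c_b=\sum\nolimits_{s\ge b}P(s),\qquad b\in X_N,$$

are linear coordinates on the space of all real tables $P$. The marginal $P^I$ and the coordinates $c_b$ with $\sigma(b)\subset I$ determine each other linearly. In this section we admit positive tables of any total mass $c_o$, and we extend $\pi_{\mathcal A}$ to them homogeneously of degree one.

Let $V=V(\mathcal A)$, identify $X_V$ with $\{s;\ \sigma(s)\subset V\}$, and put $D=\{b;\ \sigma(b)\in\mathcal A\}$. From now on $s$ ranges over $X_V$. The indicators $s\mapsto[s\ge b]$, $b\in D$, are a basis of the space of sums of functions of the $x_I$, $I\in\mathcal A$. Hence $\pi_{\mathcal A}(s)=p_s$, where $\psi=(\psi_b;\ b\in D)$ is the unique positive solution of

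$$p_s=\prod\{\psi_b;\ b\in D,\ b\le s\},\qquad c_b=\sum\nolimits_{s\ge b}p_s\quad(b\in D).\tag{2}$$

We view (2) also as a polynomial map $\psi\mapsto c=(c_b;\ b\in D)$ of $\mathbb C^D$ into itself. The matrix

$$H_{bd}=\psi_d\,\frac{\partial c_b}{\partial\psi_d}=\sum\{p_s;\ s\ge b,\ s\ge d\}$$

is symmetric. For positive $\psi$ it is positive definite, being a Gram matrix of the above basis. Thus $\mathbb C(\psi)$ is a finite extension of the rational function field $\mathbb C(c)$, and the positive solution is analytic and algebraic in $c$. The derivations $\partial/\partial c_b$ extend uniquely to $\mathbb C(\psi)$.

In the next two lemmas $\mathcal A$ is prime and not saturated, $J$ is a generator, and $x\in X_V$ has $x_i\ne o_i$ for all $i\in V$. Put

$$a=x|J,\qquad D'=D-\{a\},\qquad E=\{x|I;\ I\text{ a generator},\ I\ne J\}.$$

The set $E$ is nonempty, and the cells of $E\cup\{a\}$ are maximal in $D$. We have $c_a=\psi_a\Lambda$ for a polynomial $\Lambda$ free of $\psi_a$. For $b\in D'$ let

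$$\lambda_b=\psi_b\,\frac{\partial\Lambda}{\partial\psi_b}=\frac{\partial c_b}{\partial\psi_a},$$

and let $H'$ be the submatrix of $H$ indexed by $D'$.

**Lemma 2.** *There is a point $\psi^*\in\mathbb C^D$ at which*

*(i) $\psi_a=0$, $\Lambda=0$, and $\psi_b\neq0$ for $b\in D'$;*

*(ii) $H'$ is invertible, and $n=(H')^{-1}\lambda$ has $n_b\ne0$ for all $b\in E$;*

*(iii) $\sum_{b\in D'}\lambda_bn_b\ne0$.*

**Proof.** Let $g$ be the potential of Lemma 1, with coefficients $\theta_B$. Put $\tau_b=\theta_{\sigma(b)}+[b\not\le x]$ for $b\in D$, and

$$f(s)=\sum\{\tau_b;\ b\in D,\ b\le s\}=g(\sigma(s))+k(s).$$

Here $k(s)$ counts the cells $b\in D$ with $b\le s$ and $b\not\le x$. Then $f(x)=f(a)$, and

$$f(s)>f(b)\qquad\text{whenever } b\in D,\ b<s,\ (b,s)\ne(a,x).\tag{3}$$

Since $k$ is monotone, (3) follows from Lemma 1 unless $\sigma(b)=J$ and $\sigma(s)=V$. In that case $s_i\ne x_i$ for some $i$. By Fact B there is $B\in\mathcal A$ with $i\in B\not\subset J$. The cell $s|B$ is counted in $k(s)$ and not in $k(b)$, which proves (3).

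For $t>0$ and $\gamma\in\mathbb C$ set $\psi_a=0$, $\psi_b=\gamma t^{\tau_b}$ for $b\in E$, and $\psi_b=t^{\tau_b}$ for the other $b\in D'$. Let $j(s)$ be the number of cells of $E$ below or equal to $s$, and let $C=t^{f(a)-\tau_a}$. Then

$$\frac{\Lambda}{C}=\sum_{s\ge a}\gamma^{j(s)}t^{f(s)-f(a)},\qquad \bar\lambda_b:=\frac{\lambda_b}{C}=\sum_{s\ge a,\ s\ge b}\gamma^{j(s)}t^{f(s)-f(a)}.$$

All limits below are for $t\to0$. By (3), the polynomial $\Lambda/C$ in $\gamma$ tends coefficientwise to $1+\gamma^{|E|}$. We take for $\gamma=\gamma(t)$ a root of it that tends to a number $\gamma_0$ with $\gamma_0^{|E|}=-1$. This gives (i) for small $t$.

We record three properties of $\bar\lambda$.

* If $\sigma(b)\subset J$, then $\bar\lambda_b=0$. Indeed, the sum equals $\Lambda/C$ for $b\le a$ and is empty otherwise.
* If $b\in E$, then $\bar\lambda_b\to-1$, since only the term $s=x$ survives.
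* Always $\bar\lambda_b=O(t^{k(b)})$, since $f(s)-f(a)\ge k(s)\ge k(b)$ in every term. In particular, $\bar\lambda_b\to0$ for $b\not\le x$.

For $d\in D'$ we have $d\not\ge a$, so $p_d=\gamma^{j(d)}t^{f(d)}$. By (3), $p_s/p_d\to0$ for $s>d$. Consequently

$$H_{bd}/p_d\to[b\le d],\qquad b,d\in D'.$$

The limit matrix is triangular with unit diagonal. Hence $H'$ is invertible for small $t$, and the numbers $m_d=p_dn_d/C$ converge to the solution of

$$\sum\{m_d^*;\ d\in D',\ d\ge b\}=\lim\bar\lambda_b,\qquad b\in D'.$$

For $b\in E$ this gives $m_b^*=-1$, and (ii) follows. The cells $b\not\le x$ form an upward closed set on which the right-hand sides vanish. So $m^*_b=0$ for all of them.

For (iii), let $\bar g$ be the largest value of $g$ on a generator different from $J$, and consider

$$\frac{t^{\bar g}}{C^{2}}\sum_{b\in D'}\lambda_bn_b=\sum_{b\in D'}\frac{t^{\bar g}\,\bar\lambda_b\,m_b}{p_b}.$$

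The terms with $\sigma(b)\subset J$ vanish. For any other $b$, the set $\sigma(b)$ lies in a generator different from $J$. Thus $g(\sigma(b))\le\bar g$, and equality forces $\sigma(b)$ to be a generator. The term is $O(|m_b|\,t^{\bar g-g(\sigma(b))})$, so it tends to zero unless $b\le x$ and $g(\sigma(b))=\bar g$. In that case $b\in E$ and $p_b=\gamma t^{\bar g}$, and the term tends to $1/\gamma_0$. There is at least one such $b$. The sum therefore has a nonzero limit, and any sufficiently small $t$ provides $\psi^*$. ∎

**Lemma 3.** *There are a discrete valuation $\nu$ of $\mathbb C(\psi)$ and an irreducible polynomial $\delta\in\mathbb C[c]$ such that*

*(i) $\nu=2\operatorname{ord}_\delta$ on $\mathbb C(c)$;*

*(ii) $\delta$ depends on $c_{x|I}$ for every generator $I$;*

*(iii) $\nu(u)=-1$ for $u=\sum_{b\in D}v_b\,\psi_b^{-1}\,\partial\psi_b/\partial c_a$, whenever the $v_b$ are constants with $v_a\neq0$.*

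**Proof.** Since $H'$ is invertible, $c'=(c_b;\ b\in D')$ and $y=\psi_a$ are holomorphic coordinates near $\psi^*$. In these coordinates the chain rule and the symmetry of $H'$ give, at $\psi^*$,

$$\frac{\partial\Lambda}{\partial c_b}=n_b,\qquad\frac{\partial\Lambda}{\partial y}=-\sum_{b\in D'}\lambda_bn_b\ne0.$$

So the function $c_a=y\Lambda(c',y)$ has $\partial c_a/\partial y=0$ and $\partial^2c_a/\partial y^2\neq0$ at $\psi^*$. Locally, the zero set of $\partial c_a/\partial y$ is therefore a graph $y=y_0(c')$, and

$$c_a-\beta(c')=(y-y_0(c'))^2\,\omega(c',y)\tag{4}$$

with $\beta$ and $\omega$ holomorphic and $\omega$ nowhere zero.

Putting $y=0$ in (4) shows that $\beta(c')=0$ exactly when $y_0(c')=0$. As $\partial c_a/\partial y=\Lambda$ for $y=0$, this happens exactly when $\Lambda(c',0)=0$. For $b\in E$ we have $n_b\ne0$. Thus $\beta$ vanishes at the base point and ceases to vanish after a small change of $c_b$ alone. It follows that

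$$\partial\beta/\partial c_b\not\equiv0\quad(b\in E),\qquad y_0\not\equiv0.\tag{5}$$

Near $\psi^*$ the graph $y=y_0(c')$ is the zero set of the Jacobian determinant of (2). It is therefore Zariski dense in an irreducible algebraic hypersurface $R\subset\mathbb C^D$. Let $\nu$ be the order of vanishing along $R$.

The map (2) sends this graph onto the graph $c_a=\beta(c')$, which has dimension $|D|-1$. Hence the Zariski closure of the image of $R$ is an irreducible hypersurface. Let $\delta$ be its irreducible equation. A polynomial in $c$ has positive valuation exactly when it vanishes on the second graph, that is, when $\delta$ divides it.

A nonzero polynomial in $c'$ alone cannot vanish on that graph. So $\delta$ depends on $c_a$, and $\partial\delta/\partial c_a$ is nonzero at a general point of the graph. Near such a point $\delta$ is a unit multiple of $c_a-\beta$. By (4), $\nu(\delta)=2$, which proves (i). Differentiating $\delta(c',\beta(c'))=0$ with respect to $c_b$ and using (5), we see that $\delta$ also depends on each $c_b$, $b\in E$. This is (ii).

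In the local coordinates the derivation $\partial/\partial c_a$ equals $(\partial c_a/\partial y)^{-1}\partial/\partial y$. The $\psi_b$, $b\in D'$, do not vanish near $\psi^*$, so

$$y\,u=\frac{v_a+O(y)}{\partial c_a/\partial y}.$$

The numerator is nonzero near $\psi^*$, and the denominator has a simple zero along $R$. By (5), $\nu(y)=0$. Hence $\nu(u)=-1$. ∎

For any family $\mathcal A$ and any real function $v$ on $X_{V(\mathcal A)}$ put

$$\Pi_{\mathcal A}(v)=\prod\nolimits_s\pi_{\mathcal A}(s)^{v(s)}=\prod\nolimits_{b\in D}\psi_b^{\,v_b},\qquad v_b=\sum\nolimits_{s\ge b}v(s).\tag{6}$$

Single fitted probabilities and all fitted odds ratios have this form. We call $v$ *null* for $\mathcal A$ if $v^I=0$ for all $I\in\mathcal A$. Equivalently, $v_b=0$ for all $b\in D$, and then $\Pi_{\mathcal A}(v)=1$.

**Theorem 1.** *If $\mathcal A$ is prime and not saturated, and $v$ is not null for $\mathcal A$, then $\Pi_{\mathcal A}(v)$ is not $\mathcal A$-reducible.*

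**Proof.** Choose a generator $J$ and $x\in X_V$ with $v^J(x_J)\ne0$. Then choose $o$ with $o_i\ne x_i$ for $i\in V$. In the notation above, $v_a=v^J(x_J)\neq0$.

Suppose that $\Pi_{\mathcal A}(v)=\prod_j\Phi_j^{\alpha_j}$ on an open set. Let $\phi_1,\dots,\phi_r$ be the algebraic functions that enter the $\Phi_j$. Substituting $P/c_o$ for $P$ gives an identity of the same form on an open set of positive tables, with one more factor, a power of $c_o$. A function that omits $I$ is then independent of the coordinate $c_{x|I}$.

Fix the coordinates $c_b$, $b\notin D$, at their values in a general point of this set. We take a point where no denominator of the rational expressions vanishes, and no leading coefficient of the polynomial equations for the $\phi_l$. Each $\phi_l$ becomes a germ of an algebraic function of $c$, independent of $c_{x|I}$ for some generator $I$.

The fields $\mathbb C(\psi)$ and $\mathcal F=\mathbb C(c,\phi_1,\dots,\phi_r)$ both lie in the field of meromorphic germs at this point. Being finite over $\mathbb C(c)$, the field $\mathcal F$ is closed under $\partial/\partial c_a$. Logarithmic differentiation of the assumed identity shows that the element $u$ of Lemma 3 satisfies

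$$u=\sum\nolimits_j\alpha_j\,\Phi_j^{-1}\,\partial\Phi_j/\partial c_a\ \in\ \mathcal F.$$

Extend $\nu$ to the compositum of the two fields. We claim that it takes only even values on $\mathcal F$. This contradicts $\nu(u)=-1$ and so completes the proof.

Let $\phi_l$ be independent of $c_{x|I}$. The coefficients of its monic minimal polynomial over $\mathbb C(c)$ are independent of $c_{x|I}$ as well, for otherwise differentiation would give an equation of lower degree. By Lemma 3(ii), every nonzero rational function independent of $c_{x|I}$ has order zero at $\delta$. So the minimal polynomial has integral coefficients at $\delta$, and its discriminant is a unit.

The completion of $\mathbb C(c)$ at $\delta$ is a Laurent series field $F((\delta))$. By Hensel's lemma, all $r$ minimal polynomials split over $F'((\delta))$ for some finite extension $F'$ of $F$. Every extension of $\operatorname{ord}_\delta$ to $\mathcal F$ is induced by an embedding of $\mathcal F$, over $\mathbb C(c)$, into the algebraic closure of the completion (Neukirch (1999), II.8.1). The image lies in $F'((\delta))$, so the extension is integer-valued. The claim now follows from Lemma 3(i). ∎

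If $\mathcal A$ has a decomposition, then every $\Pi_{\mathcal A}(v)$ is $\mathcal A$-reducible by Fact A. Theorem 1 therefore characterizes the prime families among the nonsaturated ones.

## 4. PRODUCT FORMULAE AND ENTROPY IDENTITIES

Fact A expresses every extension through extensions over prime families. The next theorem shows that the latter satisfy no multiplicative relations beyond those coming from null functions.

**Theorem 2.** *(i) Let a real function $v_{\mathcal A}$ on $X_{V(\mathcal A)}$ be given for every prime family $\mathcal A$. If $\prod_{\mathcal A}\Pi_{\mathcal A}(v_{\mathcal A})$ is constant on an open subset of $\mathcal P$, then each $v_{\mathcal A}$ is null for $\mathcal A$.*

*(ii) The functions $h(\pi_{\mathcal A})$, with $\mathcal A$ running through all prime families, are algebraically independent over $\mathbb R(P)$.*

**Proof.** (i) Discard the factors with null $v_{\mathcal A}$. If a nonsaturated family remains, let $\mathcal A$ be maximal among such families under inclusion. Any other remaining family $\mathcal B$ is saturated or misses a generator of $\mathcal A$. In the first case $\pi_{\mathcal B}$ is a marginal of $P$, and in the second its values omit that generator. Hence $\Pi_{\mathcal A}(v_{\mathcal A})$ is $\mathcal A$-reducible, contrary to Theorem 1.

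So only saturated families remain, and a product of real powers of the ratios $P^I(x_I)/c_o$, $I\neq\emptyset$, is constant on an open set of positive tables. The linear forms $P^I(x_I)$ and $c_o$ are pairwise nonproportional, because $|X_i|\ge2$. Comparing poles in the logarithmic differential shows that all exponents vanish.

(ii) We use Theorem 3 of Ax (1971) in the following form. If real-analytic functions $y_1,\dots,y_q$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb R(y_1,\dots,y_q,\exp y_1,\dots,\exp y_q)$ has transcendence degree over $\mathbb R$ at least $q$ plus the rank of their Jacobian matrix.

Fix $o$, and let the $y_l$ be the functions $\ln\psi_b$, $b\in D$, of all prime families together. By (i) and (6) they are linearly independent modulo constants. Their Jacobian matrix has rank $\dim\mathcal P$, since the saturated family on $N$ is included. Their exponentials are algebraic over $\mathbb R(P)$. Hence the $y_l$ are algebraically independent over $\mathbb R(P)$. Finally,

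$$h(\pi_{\mathcal A})=-\sum\nolimits_{b\in D}c_b\ln\psi_b .$$

The entropies are thus nonzero linear forms, with coefficients in $\mathbb R(P)$, in pairwise disjoint sets of the $y_l$. So they are algebraically independent too. ∎

The validity of a product formula or of a linear entropy identity can now be decided by counting. For $x\in X_N$ we write $\pi_{\mathcal A}(x)$ for the value at $x_{V(\mathcal A)}$.

**Theorem 3.** *Let a real number $\kappa(\mathcal A)$ be given for every family $\mathcal A$. The following are equivalent.*

*(i) $\prod_{\mathcal A}\pi_{\mathcal A}(x)^{\kappa(\mathcal A)}=1$ for all $x\in X_N$ and all $P\in\mathcal P$.*

*(ii) The same equality holds for one $x$ and all $P$ in some open set.*

*(iii) $\sum_{\mathcal A}\kappa(\mathcal A)\,h(\pi_{\mathcal A})=0$ for all $P$ in some open set.*

*(iv) $\sum\{\kappa(\mathcal A);\ \mathcal A_{V(\mathcal B)}=\mathcal B\}=0$ for every prime family $\mathcal B$.*

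**Proof.** Suppose that $\mathcal A$ has a decomposition $L_1,L_2$ with intersection $K$. Add $\kappa(\mathcal A)$ to the coefficients of $\mathcal A_{L_1}$ and $\mathcal A_{L_2}$, subtract it from that of $\mathcal A_K$, and then replace $\kappa(\mathcal A)$ by zero. By Fact A, none of the products and sums in (i)–(iv) changes.

We do this in the order of decreasing $|V(\mathcal A)|$. The family $\{\emptyset\}$ contributes to none of the conditions, so we may assume that $\kappa$ is supported on prime families. Each condition is then equivalent to $\kappa=0$. For (i), (ii) and (iii) this is Theorem 2. For (iv), take $\mathcal B$ maximal in the support of $\kappa$. ∎

**Corollary 1.** *Let $V(\mathcal A)=N$. Formula (1) holds for all $P\in\mathcal P$ if and only if*

$$\sum\{\kappa(J);\ L\subset J\subset N\}=1\qquad\text{for every set $L$ prime in }\mathcal A.$$

*In particular, if $\mathcal A$ is prime, then (1) implies $\kappa(N)=1$.*

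**Proof.** Move $\pi_{\mathcal A}$ to the right-hand side of (1) and apply Theorem 3. ∎

A formula valid for all consistent systems of marginals is valid for those of positive measures. Corollary 1 therefore proves Conjecture 2 of Matúš (1994). It also shows that the validity of (1) on $\mathcal P$ does not depend on the sizes $|X_i|\ge2$.

We can also say which individual estimates have a closed form.

**Corollary 2.** *For any family $\mathcal A$, the function $\Pi_{\mathcal A}(v)$ is a product of real powers of rational functions of $P$ on an open set if and only if $v^I=0$ for every $I\in\mathcal A$ that lies in a prime set not belonging to $\mathcal A$.*

**Proof.** Repeated use of Fact A gives $\pi_{\mathcal A}=\prod_L(\pi_{\mathcal A_L})^{\kappa(L)}$, with $L$ running through the prime sets. By Theorem 3(iv), $\kappa(L)=1$ for the maximal ones. Thus

$$\Pi_{\mathcal A}(v)=\prod\nolimits_L\Pi_{\mathcal A_L}(v^L)^{\kappa(L)}.$$

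If the condition holds, the factors with $L\notin\mathcal A$ equal one, and the others are products of powers of marginal probabilities. If it fails, there is a maximal prime set $L\notin\mathcal A$ such that $v^L$ is not null for $\mathcal A_L$. No other prime set contains $L$, so all the other factors are $\mathcal A_L$-reducible. A closed form for $\Pi_{\mathcal A}(v)$ would then contradict Theorem 1 for $\mathcal A_L$. ∎

## 5. COMMENTS

**5.1. Discussion of references.** Fact A is classical, see Haberman (1974). Goodman (1971) used factorizations of this kind to partition likelihood-ratio statistics. Malvestuto (1989) applied them to maximum-entropy extensions over hypergraphs. Matúš (1994), building on the decomposition theory in Leimer (1993), gave the canonical formula for graphs and conjectured its optimality. The implications from (iv) in Theorem 3 follow directly from this theory, and the new part is their converse. The maximized log-likelihood per observation is $-h(\pi_{\mathcal A})$. So Theorem 3 lists all additive partitions of likelihood-ratio statistics between hierarchical models that hold for every positive table of a given format.

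Two converse results are closest to ours. Asmussen and Edwards (1983) determined when fitting a hierarchical model commutes with marginalization, which is one particular type of identity. Geiger et al. (2006) characterized the decomposable graphical models by rationality of the whole estimate. Models with rational estimates were later described in general by Huh (2014) and Duarte et al. (2021). Theorem 1 excludes formulae that may also use the nonrational solutions of all smaller problems, and Corollary 2 treats each estimate separately.

The branch loci of likelihood equations were studied computationally by Rodriguez and Tang (2015) under the name of data-discriminants. Monomial degenerations, and the use of ramification to separate function fields, are standard tools. They apply to every prime family here because of Lemma 1.

The condition of Corollary 1 resembles the condition on counting numbers in region-based approximations (Yedidia et al. (2005)), imposed here on all prime sets. For decomposable models, the indicators summed in Theorem 3(iv) are essentially the characteristic imsets of Hemmecke et al. (2012). Cocco and Monasson (2012) expand a maximum entropy into cluster entropies, which in our notation are

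$$\sum\nolimits_{L\subset V}(-1)^{|V-L|}\,h(\pi_{\mathcal A_L}).$$

By Theorem 3, for $V\neq\emptyset$ this sum vanishes identically exactly when $\mathcal A$ is not prime.

**5.2. Example.** Take binary variables on the cycle with generators $12,23,34,41$, and let $J=12$. A potential as in Lemma 1 is

$$g(S)=3|S|-2\,\big([23\subset S]+[34\subset S]+[41\subset S]\big).$$

It equals 3 on the vertices and 4 on the three edges other than $J$. It equals 5 on $234$ and $134$, and 7 on $123$ and $124$. On both $J$ and $V$ it equals 6. The point of Lemma 2 has $\psi_o=1$, $\psi_i=t^3$, $\psi_{12}=0$ and $\psi_{23}=\psi_{34}=\psi_{41}=\gamma t^{-2}$, where $\gamma$ is a root of

$$\Lambda=t^6(1+2t\gamma+\gamma^3).$$

**5.3. Comparison with the consistency problem.** On fixed state spaces, existence of an extension and computation of $\pi_{\mathcal A}$ behave differently. Take binary variables on the complete bipartite graph with parts $\{\mathsf a,\mathsf b\}$ and $\{1,2,3\}$, which is prime. Prescribe edge marginals that agree on the vertices.

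The couplings of the variables $\mathsf a$ and $\mathsf b$ form a segment. Those compatible with the two marginals at the vertex $j$ form a subinterval $C_j$. By conditional products, an extension to $\{\mathsf a,\mathsf b\}\cup S$ exists exactly when the $C_j$, $j\in S$, have a common point. Three pairwise intersecting intervals have one, so the three four-cycles decide consistency of the whole system. Yet by Theorem 1, no value of the maximum-entropy extension is a rational expression in the data and in the extensions over proper subgraphs.

This example does not refute Conjecture 1 of Matúš (1994), which allows larger state spaces and is not treated here.

**5.4. Scope of Theorem 1.** Definition 1 allows powers of expressions involving all generators only in the final product. Arbitrary nested radicals cannot be allowed: for the generators $12,13,23$ and binary variables the fit is given by a cubic equation (Bartlett (1935)), and hence by Cardano's formula.

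The theorem is also compatible with stratification. If a vertex belongs to all generators, the extension can be computed separately for each of its states. Each of these computations uses a part of every prescribed marginal.

## 6. APPENDIX

**Proof of Fact A.** No edge joins $L_1-K$ to $L_2-K$. If $L$ is prime, then $L-K$ is connected because $L\cap K\in\mathcal A_L$. So $L$ lies in $L_1$ or in $L_2$.

Both $\pi_{\mathcal A_{L_1}}$ and $\pi_{\mathcal A_{L_2}}$ have the marginal $P^K=\pi_{\mathcal A_K}$. Their conditional product extends them, and hence it has the prescribed marginals. It is a product of positive functions of the $x_I$, $I\in\mathcal A$, so it equals $\pi_{\mathcal A}$. Taking the expectation of its logarithm gives the entropy identity. ∎

**Proof of Fact B.** We have $\partial T\subset U$. If $\partial T\neq U$, then $T$ is a component of $V-\partial T$ different from this whole set. Primality then gives $\partial T\notin\mathcal A$. For $U=J$, the set $V-J$ is connected by Definition 2. Its boundary belongs to $\mathcal A$ and therefore equals $J$. ∎

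**Proof of Fact C.** For $m\in M$ let $\rho(\cdot,m)$ be the distance to $m$ in the graph induced on $T\cup\{m\}$. Choose $z\in T$ minimizing $\sum_{m\in M}\rho(z,m)$. For each $m$ choose a shortest path $Z_m$ from $z$ to $m$ in that graph. It has no chords.

Let $e_m(S)$ be the number of vertices of $Z_m-\{m\}$ in $S$ minus the number of edges of $Z_m$ inside $S$. This is a potential, and it counts the components of $S\cap Z_m$ that do not contain $m$. Put $e=\sum_me_m$. Then $e\ge0$, and property 1 is clear.

Let $(I,S)$ be a step with $S\cap M\subset I$. The vertices of $I$ are pairwise adjacent, so $I\cap Z_m$ has at most one component. If $e_m(I)=1$, then $I$ meets $Z_m$ and $m\notin I$. Hence $m\notin S$ and $e_m(S)\ge1$. So $e_m(S)\ge e_m(I)$ for every $m$, which gives property 2.

Assume in addition that $M\not\subset I$ and $z\in S-I$. If $I$ misses some path $Z_m$, then $m\notin S$, so $e_m(S)\geq1$ while $e_m(I)=0$. This gives property 3.

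It remains to exclude that $I$ meets all the paths. In that case take $m_0\in M-I$ and $z'\in I\cap Z_{m_0}$. Then $z'\in T$ and $\rho(z',m_0)<\rho(z,m_0)$. For every $m$, the vertex $z'$ is equal or adjacent to a vertex of $Z_m-\{z\}$, so $\rho(z',m)\le\rho(z,m)$. This contradicts the choice of $z$. ∎

**Proof of Lemma 1.** Let $\mathcal C$ be the convex cone of potentials with $g(V)=g(J)$ and $g(S)\ge g(I)$ on all steps. Call a step *tight* if equality holds on it for all $g\in\mathcal C$. Adding finitely many members of $\mathcal C$, we get $g_0\in\mathcal C$ with strict inequality on every step that is not tight. It suffices to prove that $(J,V)$ is the only tight step. We use the following observation.

(∗) If a potential $g$ satisfies $g(V)=g(J)$, and $g(S)\ge g(I)$ on all tight steps, then $g(S)=g(I)$ on all tight steps.

Indeed, $g_0+\varepsilon g\in\mathcal C$ for small $\varepsilon>0$.

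The potential $|S\cap J|$ belongs to $\mathcal C$. Hence every tight step has $S\cap J\subset I$. Apply Fact C to $T=V-J$, whose boundary is $J$ by Fact B, and call the resulting vertex $z_0$. The resulting potential satisfies the hypotheses of (∗). By property 3, a tight step with $z_0\in S-I$ must therefore have $J\subset I$, that is, $I=J$. Call these tight steps *active*, and the other tight steps *passive*. The step $(J,V)$ is active.

Let $W$ be the set of vertices that lie in $S-I$ for every active step and for no passive step. Put $U=J\cup W$. Since $z_0\in W-J$, we have $U\notin\mathcal A$. Active steps satisfy $I=J$ and $S\supset U$. Passive steps satisfy $S\cap U\subset I$.

Suppose that $U\ne V$, and let $T$ be a component of $V-U$. By Fact B, its boundary $M\subset U$ does not belong to $\mathcal A$. Thus $M$ is nonempty and is contained in no member of $\mathcal A$. Take $z\in T$ and $e$ from Fact C, and put

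$$g(S)=2e(S)-[z\in S]+[z_0\in S].$$

Then $g(V)=g(J)=0$. On an active step $g(S)-g(I)\ge[z\notin S]$. On a passive step, properties 2 and 3 give $g(S)-g(I)\ge[z\in S-I]$. By (∗), all these brackets vanish. Hence $z\in W$, which contradicts $z\in T$.

So $U=V$. There is then no passive step, and the only active step is $(J,V)$. ∎
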